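# A Short Proof of the Generalization Bounds for Multi-Step Meta-Learning, with the Corrections They Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (NeurIPS 2025) bound the generalization error of meta-learning with $Q$ inner steps, in a Gradient Descent Framework (GDF) and a Proximal Descent Framework (PDF). We give one short argument for both frameworks, covering convex and non-convex losses. It compares training with a run in which one task's update is replaced by the population gradient. This proves their main theorem, the convex GDF bound, under its printed hypotheses when the implied constant may depend on the number $T$ of outer steps. **With a constant independent of $T$, the printed theorem is false.** We prove that version under two further hypotheses and show by counterexamples that neither can be dropped. The same argument strengthens the non-convex GDF bound, once a misplaced exponent is corrected, and repairs the PDF bounds, which omit a term of order $1/n$.

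## 1 Introduction

Optimization-based meta-learning trains an initialization that is adapted to each task by $Q$ inner steps. The inner process is gradient descent in GDF, represented by MAML [2]. It is regularized descent in PDF, represented by Meta-MinibatchProx [3]. Ding et al. [1] study ***how the generalization error depends on $Q$***. We take their Theorem 2, for convex GDF, as the main theorem. Their Theorems 3–5 are its non-convex and proximal counterparts.

Their proofs use two stability definitions, a series of estimates for the gradient and Hessian of the meta-loss, and three lemmas imported from [4]. We use three elementary lemmas, all proved here. We need no descent lemma along the trajectory, no Hessian-Lipschitz estimate for the meta-loss, and no burn-in time.

Table 1: The results of [1] and their status.

| Result in [1] | Status | Here |
|---|---|---|
| Theorem 2, constant depending on $T$ | Proved under the printed hypotheses | Theorem 2(i) |
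| Theorem 2, constant independent of $T$ | False; proved under two further hypotheses | Theorems 2(iii), 5(a,b) |
| Theorem 3 | Misplaced exponent; intended bound proved | Theorem 3 |
| Theorems 4 and 5 | False; corrected bounds proved | Theorems 4, 5(c) |

Our contributions are as follows.

(1) We prove a single outer-level inequality that serves all four settings.

(2) We obtain the smoothness and the data sensitivity of MAML from one perturbation estimate. For $\alpha\le 1/(QL)$, the resulting bounds do not grow with $Q$.

(3) We give counterexamples showing that the corrections in Table 1 are needed. We do not treat the other algorithm variants listed in Table 2 of [1].

## 2 Related Work

**Algorithm Stability.** Leave-one-out and replace-one arguments are classical [5]. Lemma 1 is the growth recursion of Hardt, Recht and Singer [6]. The analysis of [1] is modelled on the one-pass analysis of Kuzborskij and Lampert [4]. Variance-dependent multi-pass bounds appear in [7, 8]. Model stability with self-bounded gradients, which we use for Theorem 3, comes from [9] and, in leave-one-out form, from [10]. Lemma 2 adapts the telescope-and-swap proof of Chatterjee's covariance identity [11, Lemma 2.3]. Our first counterexample uses the mechanism behind the stability lower bounds of [12].

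**Meta-Learning.** Chen et al. [13] analyze stability by replacing a whole task. The closest work besides [1] is that of Fallah, Mokhtari and Ozdaglar [14], on one-step MAML with strongly convex losses. They replace an entire adaptation batch, and they point out that the meta-loss itself must be convex for their argument. Convex task losses do not ensure this [15]. Telescoping products of inner Jacobians is standard [16]. Within-task terms like the one in Theorem 4 are known [17, 18].

## 3 Preliminaries

There are $m$ tasks. The dataset $S_i$ of task $i$ consists of points drawn from $\mathcal P_i$, and all points are independent. For a loss $\ell\ge0$, let $\mathcal L_i(w)=\mathbb E_{z\sim\mathcal P_i}\ell(w,z)$, assumed finite. Let $\widehat{\mathcal L}(w,S)$ be the average loss on $S$.

Each framework specifies an empirical meta-loss $f(w,S)$, population meta-losses $F_i$, and an update field $g(w,S)$. From a fixed $w^0\in\mathbb R^d$, the algorithm runs
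$$w^{t+1}=w^t-\eta_t\,g(w^t,S_{i_t}),\qquad 0\le t<T .$$
The indices $i_t$ are uniform on $[m]$ and independent of each other and of the data. The output $w_{\mathcal S}$ is the last iterate or the average of the iterates. We write $\alpha$ for the inner step size, and set
$$H=\sum_{t<T}\eta_t,\qquad \tau=\alpha Q,\qquad \bar F_i(w)=\mathbb E f(w,S_i).$$

### 3.1 The GDF Framework

A dataset splits into a support set $S^{\rm tr}$ and a query set $S^{\rm ts}$, of sizes $n^{\rm tr}$ and $n^{\rm ts}$. Starting from $u_0=w$,
$$u_{q+1}=u_q-\alpha\nabla\widehat{\mathcal L}(u_q,S^{\rm tr}),\qquad f(w,S)=\widehat{\mathcal L}(u_Q,S^{\rm ts}).$$
Here $g=\nabla_w f$ and $F_i=\bar F_i$.

### 3.2 The PDF Framework

A dataset has $n$ points. Starting from $u_0=w$,
$$u_{q+1}=u_q-\alpha\big(\nabla\widehat{\mathcal L}(u_q,S)+\lambda(u_q-w)\big),\qquad g(w,S)=\lambda(w-u_Q).$$
The meta-losses are
$$f(w,S)=\min_u\big\{\widehat{\mathcal L}(u,S)+\tfrac\lambda2\|u-w\|^2\big\},\qquad F_i(w)=\min_u\big\{\mathcal L_i(u)+\tfrac\lambda2\|u-w\|^2\big\}.$$
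In general $F_i\ne\bar F_i$ in this framework.

### 3.3 Stability and Generalization

Let $F=\frac1m\sum_iF_i$ and $\widehat F=\frac1m\sum_if(\cdot,S_i)$. Define
$$\epsilon_{\rm gen}=\mathbb E\big[F(w_{\mathcal S})-\widehat F(w_{\mathcal S})\big],\qquad \Delta=\frac1m\sum_i\mathbb E\big[\bar F_i(w_{\mathcal S})-f(w_{\mathcal S},S_i)\big].$$
In GDF these two quantities coincide. The following assumptions are in force throughout.

**Assumption 1.** *Each $\ell(\cdot,z)$ is $C^2$ and $G$-Lipschitz, with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian.*

**Assumption 2.** *$\mathbb E\|\nabla f(w,S_i)-\nabla F(w)\|^2\le\sigma^2$ for every $i$ and every fixed $w$.*

Ding et al. also assume non-atomic distributions on a Polish space and a $\kappa$-Lipschitz third derivative. Our upper bounds need neither, and our counterexamples satisfy both.

Their main theorem concerns GDF under the hypotheses
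$$\ell(\cdot,z)\text{ convex},\qquad \alpha\le\frac1L,\qquad \eta_t\le\frac1{L_Q},\tag{1}$$
where $L_Q=\tau\rho(1+\alpha L)^{Q-1}+(1+\alpha L)^QL$. It asserts that $\epsilon_{\rm gen}=\mathcal O(B_1+B_2)$, where
$$B_1=H(1+\alpha L)^{Q-1}\frac{6QG+\tau^2G^2\rho}{mn^{\rm tr}},\qquad B_2=\frac1m\sqrt{F(w^0)-\min F+\frac{L_Q\sigma^2}2\sum_t\eta_t^2}.$$
Its concise form follows by substituting $\alpha\le1/(QL)$ and $\eta_t\le1/L$:
$$\epsilon_{\rm gen}=\mathcal O\Big(\frac{TQ}{mn^{\rm tr}}+\frac1m\sqrt{F(w^0)-\min F+T}\Big).\tag{2}$$

## 4 Theoretical Analysis

All our upper bounds rest on one result about the outer level. Below, $K(\cdot)$ denotes a constant depending only on its arguments.

**Theorem 1.** *Suppose every $f(\cdot,S)$ is $G_f$-Lipschitz and every outer step $w\mapsto w-\eta_tg(w,S)$ is $(1+\mu\eta_t)$-Lipschitz, with $\mu\ge0$. Put $\Gamma=He^{\mu H}$.*

*(a) If $\mathbb E\|g(w,S_i)-\nabla F(w)\|\le s$ for all $i$ and $w$, then $|\Delta|\le 2G_fs\,\Gamma/m$.*

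*(b) If changing the $k$-th point of $S$ always changes both $\nabla f(w,S)$ and $g(w,S)$ by at most $\delta_k$, then $|\Delta|\le\frac{\Gamma}{2m}\sum_k\delta_k^2$.*

*(c) With $M_t=\frac1m\sum_i\mathbb E\|g(w^t,S_i)\|$, we have $|\Delta|\le\frac{2G_f\Gamma}{m}\max_{t<T}M_t$.*

*Remark* 1. Part (b) takes the place of Theorem 1 of [1]. Equation (9) there treats a support set with one resampled point as independent of the output, although its other points were used in training. Our proof resamples all the points, one at a time.

### 4.1 Generalization bounds of GDF

**Theorem 2.** *Assume (1), and let $\beta=L+\tau\rho G$.*

*(i) We have $|\epsilon_{\rm gen}|\le K(G,L,T)\,B_2$.*

*(ii) If the outer steps are non-expansive, then*
$$|\epsilon_{\rm gen}|\le\frac Hm\min\Big\{2G\sigma,\ \frac{8G^2\tau^2\beta^2}{n^{\rm tr}}+\frac{2G^2}{n^{\rm ts}}\Big\}.\tag{3}$$

*(iii) If the outer steps are non-expansive and $Qn^{\rm ts}\ge n^{\rm tr}$, then $|\epsilon_{\rm gen}|\le K(G,L,\rho)\,B_1$.*

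*Remark* 2. Parts (i) and (iii) each give the conclusion of the main theorem of [1], and hence (2). The constant in (i) is exponential in $T$, but it is uniform in $m,n^{\rm tr},n^{\rm ts},Q,\alpha$ and $d$. The sample-size condition in (iii) holds in the experiments of [1].

*Remark* 3. Non-expansiveness is inequality (30) of [1], where it rests on an unproved assertion that the meta-loss is convex. It does hold when $f(\cdot,S)$ is convex and $\eta_t\le2/\beta$, by Lemma 3 and [6]. Moreover, Lemma 13 of [1] contains a term $\sigma H$ that is dropped at the end of their Appendix B.3. Keeping it adds $2G\sigma H/m$ to their bound. So (3) is at least as strong as the inequality their argument produces.

**Theorem 3.** *Let $\ell$ be possibly non-convex, and let $\alpha\le1/(QL)$. Let $\eta_t=c/(t+1)$, where $c\le\min\{1/L',(4L'\ln T)^{-2}\}$ for some $L'\ge L$. Then*
$$|\epsilon_{\rm gen}|\le K(G,L,\rho)\,\frac Hm\min\Big\{\sigma,\ \frac1{n^{\rm tr}}+\frac1{n^{\rm ts}},\ \sqrt{F(w^0)}\Big\}.\tag{4}$$
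*In particular, for every $0<\gamma\le L'$,*
$$|\epsilon_{\rm gen}|\le\frac{K(G,L,\rho)}m\big(F(w^0)T\big)^{\frac{c\gamma}{1+c\gamma}}.\tag{5}$$

*Remark* 4. The constants $L_Q$ and $\gamma$ in Theorem 3 of [1] are admissible choices of $L'$ and $\gamma$. That statement raises $1/m$ to the power $1/(c\gamma)$, which cannot hold (Appendix D.1). Its own proof, like [4], ends with $1/m$ outside the power. With that correction it follows from (5), since its remaining factors are at least one. Its hypothesis $\mathbb EF(w_{\mathcal S})\le F(w^0)$ is not needed.

### 4.2 Generalization bounds of PDF

**Theorem 4.** *Let $\bar\lambda=\lambda$ for convex $\ell$, and $\bar\lambda=\lambda-L$ otherwise. Assume $\bar\lambda>0$ and $0<\alpha\le1/(L+\lambda)$, and put $C=(1-\alpha\bar\lambda)^{-1}$. Then*
$$\epsilon_{\rm gen}\le\frac{2G^2}{\bar\lambda n}+\frac{He^{\mu H}}m\min\Big\{2G\Big(\sigma+\frac G{C^Q}\Big),\ \frac{2\lambda^2G^2}{\bar\lambda^2n}\Big\}$$
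*with $\mu=\lambda+\lambda^2/\bar\lambda$. If $\ell$ is convex and $\eta_t\le(\lambda+L)/(\lambda L)$, the bound holds with $\mu=0$.*

### 4.3 Lower bounds

**Theorem 5.** *There are instances with convex losses, satisfying all the assumptions of [1] with absolute constants $G,L,\rho,\kappa,\sigma$, for which the last iterate behaves as follows.*

*(a) In GDF, for any $Q$, any $0\le\alpha\le1/(QL)$ and any step sizes,*
$$F(w^0)=\min F,\qquad \epsilon_{\rm gen}=\frac H{mn^{\rm ts}}.$$

*(b) In GDF, under (1) and with $n^{\rm tr}=n^{\rm ts}$, the ratio $\epsilon_{\rm gen}/(B_1+B_2)$ can be arbitrarily large.*

*(c) In PDF, for $\lambda\ge L$ and $0<\alpha\le1/(L+\lambda)$,*
$$\epsilon_{\rm gen}=\frac1{2\lambda n}+\big(1-(1-\alpha\lambda)^Q\big)\frac H{mn}.$$

*Remark* 5. In (a), all five constants equal $1$. Take $Q=\alpha=n^{\rm ts}=1$, $m=n^{\rm tr}=T$ and $\eta_t=1/L_Q=1/3$. Then $\epsilon_{\rm gen}=1/3$, while $B_1+B_2$ and the bound (2) are $\mathcal O(T^{-1/2})$. The outer steps are translations wherever the iterates can go. The same failure occurs with $\alpha=0$, where the steps are globally non-expansive. So the sample-size hypothesis of Theorem 2(iii) cannot be dropped. By (b), neither can non-expansiveness.

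*Remark* 6. For fixed $T$, the bounds in Theorems 4 and 5 of [1] tend to zero as $m\to\infty$. The error in (c) stays above $1/(2\lambda n)$, so both statements fail. As $Q\to\infty$, part (c) matches the convex case of our Theorem 4 within a factor of $4$.

## 5 Conclusion

One comparison of trajectories, with one perturbation estimate for each inner process, gives generalization bounds for GDF and PDF. It proves the main theorem of [1] for each fixed horizon. A version uniform in the horizon must also account for the query-set size and for expansion of the outer steps.

# A Useful Lemmas

**Lemma 1.** *Let two runs $(x^t)$ and $(y^t)$ share the starting point and the indices $i_t$. Suppose their update fields are independent of the indices and agree except on task $i$, where their difference is $\zeta$. If the steps of the first run are $(1+\mu\eta_t)$-Lipschitz, then the outputs $x,y$ satisfy*
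$$\mathbb E\|x-y\|\le\frac{e^{\mu H}}m\sum_t\eta_t\,\mathbb E\|\zeta(y^t)\|.$$

*Proof.* Applying the step of the first run to both $x^t$ and $y^t$ gives
$$\|x^{t+1}-y^{t+1}\|\le(1+\mu\eta_t)\|x^t-y^t\|+\eta_t\mathbf 1_{\{i_t=i\}}\|\zeta(y^t)\|.$$
So the distance at every time is at most $e^{\mu H}\sum_t\eta_t\mathbf 1_{\{i_t=i\}}\|\zeta(y^t)\|$. Take expectations, using that $i_t$ is independent of $\zeta(y^t)$. ∎

**Lemma 2.** *Let $S=(z_1,\dots,z_N)$ have independent entries, and let $S'$ be an independent copy. Let $S^{(k)}$ be $S$ with $z_k$ replaced by $z'_k$. Suppose changing the $k$-th entry of $S$ always changes $\phi(\cdot,S)$ by a $\delta_k$-Lipschitz function. Then every bounded algorithm $A$, possibly using independent randomness, satisfies*
$$\big|\mathbb E[\phi(A(S),S')-\phi(A(S),S)]\big|\le\frac12\sum_k\delta_k\,\mathbb E\|A(S)-A(S^{(k)})\|.$$

*Proof.* Put $Y_k=(z'_1,\dots,z'_k,z_{k+1},\dots,z_N)$ and $D_k=\phi(\cdot,Y_k)-\phi(\cdot,Y_{k-1})$. Then $\sum_kD_k=\phi(\cdot,S')-\phi(\cdot,S)$. Swapping $z_k$ and $z'_k$ preserves the joint law, negates $D_k$, and turns $S$ into $S^{(k)}$. Hence
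$$2\,\mathbb ED_k(A(S))=\mathbb E\big[D_k(A(S))-D_k(A(S^{(k)}))\big].$$
Use that $D_k$ is $\delta_k$-Lipschitz, and sum over $k$. ∎

# B Stability and Generalization of GDF

### B.1 Proof of Theorem 1

Fix $i$. The function $\bar F_i-f(\cdot,S_i)$ is $2G_f$-Lipschitz, and it has mean zero at any point $v$ independent of $S_i$. For such $v$, the $i$-th term of $\Delta$ therefore satisfies
$$\big|\mathbb E[\bar F_i(w_{\mathcal S})-f(w_{\mathcal S},S_i)]\big|\le2G_f\,\mathbb E\|w_{\mathcal S}-v\|.\tag{6}$$

(a) Let $(y^t)$ be the run that uses $\nabla F$ in place of $g(\cdot,S_i)$. It is independent of $S_i$, so $\mathbb E\|g(y^t,S_i)-\nabla F(y^t)\|\le s$. Lemma 1, with the true run first, gives $\mathbb E\|w_{\mathcal S}-y\|\le s\Gamma/m$. Apply (6) with $v=y$.

(b) By Lemma 1, resampling the $k$-th point of $S_i$ moves the output by at most $\delta_k\Gamma/m$ in expectation. Apply Lemma 2 with $\phi=f$ and $S=S_i$.

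(c) Let $(x^t)$ be the run that uses the zero field on task $i$. It is independent of $S_i$. Lemma 1, with the true run second, gives
$$\mathbb E\|x-w_{\mathcal S}\|\le\frac{e^{\mu H}}m\sum_t\eta_t\,\mathbb E\|g(w^t,S_i)\|.$$
Apply (6) with $v=x$.

In each case, averaging over $i$ finishes the proof. ∎

### B.2 The inner process

Put $b=1$ if $\ell$ is convex and $\alpha\le1/L$, and put $b=1+\alpha L$ otherwise. In both cases $\|I-\alpha\nabla^2\widehat{\mathcal L}\|\le b$. Let $a=b^Q$ and $\beta=a^2(L+\tau\rho G)$.

**Lemma 3.** *In GDF, $\|\nabla f\|\le aG$. If $S$ and $S'$ differ in a fraction $p$ of the support points and a fraction $p'$ of the query points, then*
$$\|\nabla f(w,S)-\nabla f(w',S')\|\le\beta\|w-w'\|+4G\tau\beta\,p+2aG\,p'.$$

*Proof.* By the chain rule,
$$\nabla f(w,S)=A_0\cdots A_{Q-1}\nabla\widehat{\mathcal L}(u_Q,S^{\rm ts}),\qquad A_q=I-\alpha\nabla^2\widehat{\mathcal L}(u_q,S^{\rm tr}).$$
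This gives the first claim.

Each inner step is $b$-Lipschitz, and changing the support set moves it by at most $2\alpha Gp$. So for all $q\le Q$, the two inner trajectories satisfy
$$\|u_q-u'_q\|\le r:=a\big(\|w-w'\|+2\tau Gp\big).$$
Thus each $A_q$ changes by at most $\alpha(\rho r+2Lp)$, and the final gradient changes by at most $Lr+2Gp'$. Replacing the $Q+1$ factors one at a time bounds the total change by
$$aG\tau(\rho r+2Lp)+a(Lr+2Gp')=\beta\|w-w'\|+2G\tau(\beta+aL)p+2aGp'.$$
Finally, $aL\le\beta$. ∎

In particular $f(\cdot,S)$ is $\beta$-smooth, so $\mu=\beta$ is always admissible in Theorem 1. Part (a) of that theorem applies with $s=\sigma$. Part (b) applies with $\delta_k=4G\tau\beta/n^{\rm tr}$ for support points and $\delta_k=2aG/n^{\rm ts}$ for query points. For any admissible $\mu$, we obtain
$$|\epsilon_{\rm gen}|\le\frac{He^{\mu H}}m\min\Big\{2aG\sigma,\ \frac{8G^2\tau^2\beta^2}{n^{\rm tr}}+\frac{2a^2G^2}{n^{\rm ts}}\Big\}.\tag{7}$$

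### B.3 Proof of Theorem 2

Here $a=1$.

(i) Since $L_Q\ge L+\tau\rho$, we have $\beta H\le T\max\{1,G\}$. By Cauchy–Schwarz and $L_Q\ge L$,
$$\frac{\sigma H}m\le\frac1m\sqrt{T\sigma^2\sum_t\eta_t^2}\le\sqrt{\frac{2T}L}\,B_2.$$
So (7) with $\mu=\beta$ gives the claim, with $K=2G\sqrt{2T/L}\,e^{T\max\{1,G\}}$.

(ii) This is (7) with $\mu=0$.

(iii) Put $x=\tau L$. Since $2^y\le1+y\le2$ on $[0,1]$, we have $(1+\alpha L)^{Q-1}\ge2^{x-1}$. Also $\tau\beta=x+\rho Gx^2/L^2$ is a polynomial in $x$. Hence
$$\tau^2\beta^2\le K(G,L,\rho)(1+\alpha L)^{Q-1}.$$
Insert this and $1/n^{\rm ts}\le Q/n^{\rm tr}$ into the second entry of (3). Then compare with $B_1\ge6GHQ(1+\alpha L)^{Q-1}/(mn^{\rm tr})$. ∎

### B.4 Proof of Theorem 3

We have $a\le e$, $\tau\le1/L$ and $\beta\le e^2(L+\rho G/L)$. The step-size condition gives $c\le1/L$ and $\sqrt c\,\ln T\le1/(4L)$, so
$$H\le c(1+\ln T)\le\frac1L+\frac1{4L^{3/2}}.$$
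Thus $e^{\beta H}\le K(G,L,\rho)$, and (7) gives the first two entries of (4).

For the third entry, note that $\mathbb E\|w^{t+1}-w^t\|=\eta_tM_t$. Smoothness then gives $M_{t+1}\le(1+\beta\eta_t)M_t$. Since $f$ is non-negative and $\beta$-smooth,
$$0\le f\big(w-\nabla f(w)/\beta\big)\le f(w)-\frac{\|\nabla f(w)\|^2}{2\beta}.$$
By Jensen's inequality, $M_0\le\sqrt{2\beta F(w^0)}$. Hence $M_t\le e^{\beta H}\sqrt{2\beta F(w^0)}$, and Theorem 1(c) completes (4).

Finally, $c\gamma\le1$ gives $\theta:=c\gamma/(1+c\gamma)\le1/2$. Therefore $\min\{1,\sqrt{F(w^0)}\}\le(F(w^0)T)^\theta$. Together with (4) and the bound on $H$, this gives (5). ∎

# C Stability and Generalization of PDF

We prove Theorem 4.

**Inner process.** The Jacobian of an inner step with respect to $u$ is symmetric, with spectrum in $[0,1-\alpha\bar\lambda]$. So the step is a $C^{-1}$-contraction, and its fixed point $u_\infty$ is the minimizer defining $f$. The envelope formula gives
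$$\nabla f(w,S)=\lambda(w-u_\infty)=\nabla\widehat{\mathcal L}(u_\infty,S).$$
Hence $G_f=G$, and
$$\|g-\nabla f\|=\lambda\|u_Q-u_\infty\|\le C^{-Q}\lambda\|w-u_\infty\|\le GC^{-Q}.$$

Changing one data point moves each inner step by at most $2\alpha G/n$. Summing a geometric series, it moves each $u_q$, including $u_\infty$, by at most $2G/(\bar\lambda n)$. So Theorem 1(a,b) applies with $s=\sigma+GC^{-Q}$ and $\delta_k=2\lambda G/(\bar\lambda n)$. This bounds $|\Delta|$ by the second term in Theorem 4, for any admissible $\mu$.

**Outer steps.** By induction, $u_q$ is $(\lambda/\bar\lambda)$-Lipschitz in $w$. So $g$ is $(\lambda+\lambda^2/\bar\lambda)$-Lipschitz, which gives the general value of $\mu$.

For convex $\ell$, the map $N=\mathrm{id}-\nabla\widehat{\mathcal L}/L$ is non-expansive. Put $\omega=\alpha(L+\lambda)\le1$. The inner recursion can be written as
$$u_q=\frac{\lambda w+LN_q(w)}{\lambda+L},\qquad N_0=\mathrm{id},\qquad N_{q+1}=(1-\omega)N_q+\omega\,N\circ u_q.$$
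By induction, $N_q$ and $u_q$ are non-expansive. Now $g=\frac{\lambda L}{\lambda+L}(\mathrm{id}-N_Q)$. So for $\eta_t\le(\lambda+L)/(\lambda L)$, the outer step is a convex combination of $\mathrm{id}$ and $N_Q$. Thus $\mu=0$ is admissible.

**Bias.** For fixed $w$, use $u_\infty$ as a candidate in the definition of $F_i(w)$. Then apply Lemma 2 with $\phi=\widehat{\mathcal L}$, $A=u_\infty$ and $\delta_k=2G/n$:
$$F_i(w)-\bar F_i(w)\le\mathbb E\big[\mathcal L_i(u_\infty)-\widehat{\mathcal L}(u_\infty,S_i)\big]\le\frac{2G^2}{\bar\lambda n}.$$
The resulting inequality between deterministic functions holds at every $w$. Hence $\epsilon_{\rm gen}\le\Delta+2G^2/(\bar\lambda n)$. ∎

# D Proof of Theorem 5

Throughout, $w^0=0$. Each data point carries a variable uniform on $[-1,1]$, whose sign is denoted $s$. This makes the distributions non-atomic. A bar denotes an average of signs.

### D.1 Parts (a) and (c)

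Convolve $\max\{x,0\}$ with a sufficiently wide, smooth, symmetric, compactly supported probability density. The result $\varphi$ is convex and non-negative, and its first four derivatives are bounded by $1$. Also $\varphi(x)=x$ for all $x\ge x_0$, for some $x_0>0$.

Take $d=1$, identical tasks, and
$$\ell(w,z)=\varphi(D-sw),\qquad D=x_0+H+2.$$
Then $G=L=\rho=\kappa=1$, and $\ell=D-sw$ for $|w|\le H+2$. By Jensen's inequality, $\mathcal L_i\ge D$ everywhere. Hence $F\ge D$ in both frameworks.

**(a)** For $|w|\le H$, the inner iterates stay in the linear region, because $\tau\le1$. There
$$f(w,S)=D-\bar s^{\rm ts}(w+\tau\bar s^{\rm tr}),\qquad F(w)=D.$$
So $F(w^0)=\min F$. Since the tasks are identical, Lemma 3 allows $\sigma=1$. The outer iterates stay in $[-H,H]$, and $w^T=\sum_t\eta_t\bar s^{\rm ts}_{i_t}$. Therefore
$$\epsilon_{\rm gen}=\frac1m\sum_i\mathbb E\big[\bar s_i^{\rm ts}w^T\big]=\frac H{mn^{\rm ts}}.$$

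Here $\mathbb EF(w^T)=F(w^0)$, and the parameter $\gamma$ of [1] is positive and independent of $m$. For fixed $T$ and small $c$, we have $c\gamma<1$. The example then excludes the rate $m^{-1/(c\gamma)}$ discussed in Remark 4.

**(c)** For $|w|\le H$, we have $u_q=w+\big(1-(1-\alpha\lambda)^q\big)\bar s/\lambda$. Hence
$$f(w,S)=D-\bar sw-\frac{\bar s^2}{2\lambda},\qquad F(w)=D,\qquad g(w,S)=-\big(1-(1-\alpha\lambda)^Q\big)\bar s.$$
The computation in (a), together with $\mathbb E\bar s^2=1/n$, gives the stated formula. We may take $\sigma=2$, and again $\mathbb EF(w^T)=F(w^0)$. ∎

### D.2 Part (b)

**The loss.** Choose a smooth, compactly supported $k:\mathbb R\to[0,1]$ with
$$k=0\text{ on }[-3,-1],\qquad k(0)<1,\qquad k'(0)>0,\qquad \int_{-\infty}^0k\ge3.$$
Let $\psi''=k$ and $\psi'(0)=2$. Then $\psi'\ge2$ on $[0,\infty)$ and $\psi'\le-1$ near $-\infty$. So we can choose the additive constant to make $\psi(x)\ge|x|$.

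Take $Q=\alpha=1$, $n^{\rm tr}=n^{\rm ts}=d=n$ and $m=2n$. Index the tasks by $(j,\pm)$ for $j\in[n]$, and let each data point record its task. Task $(j,\pm)$ has the loss $\psi(x)-sx$, where $x=\pm w_j$. These losses are convex and non-negative. They satisfy the assumptions with $L=1$, absolute constants $G,\rho,\kappa$, and $\sigma=2G$.

If a task has support mean $y$ and query mean $y'$, its meta-loss is
$$\chi(x,y,y')=\psi(u)-y'u,\qquad u=x-\psi'(x)+y.$$
Thus $\widehat F(w)=\frac1m\sum_j\Phi(w_j,\xi^j)$, where
$$\Phi(x,\xi)=\chi(x,\xi_1,\xi_2)+\chi(-x,\xi_3,\xi_4).$$
Each $\xi^j\in[-1,1]^4$ has mean zero, covariance $I/n$, and $\mathbb E\|\xi^j\|^3=\mathcal O(n^{-3/2})$.

By symmetry, $\partial_x\Phi(0,0)=0$. Since $\psi''(-2)=0$ and $\psi'(-2)\ge1$,
$$\nu:=-\partial_x^2\Phi(0,0)=2k'(0)\psi'(-2)>0.$$
The vector $v=\nabla_\xi\partial_x\Phi(0,0)$ is non-zero, because $v_2=k(0)-1$.

**The limit of small steps.** Fix $R>0$ and $n$, and take $\eta_t=\eta=mR/T$. Then (1) holds for large $T$. Given the data, the iterates form the Euler scheme for $\dot w=-\nabla\widehat F(w)$, perturbed by a martingale with increments at most $2G\eta$. By Doob's inequality, the martingale's maximum has $L^2$ norm at most $4G\eta\sqrt T$, which tends to $0$ as $T\to\infty$.

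Since $\nabla\widehat F$ is bounded and Lipschitz, Grönwall's inequality gives $w_j^T\to X(\xi^j)$ in $L^1$. Here $X(\xi)$ is the value at time $R$ of the solution of
$$\dot x=-\partial_x\Phi(x,\xi),\qquad x(0)=0.$$
Put $\Psi(\xi,\xi')=\Phi(X(\xi),\xi')$, a smooth function that does not depend on $n$. For independent copies $\xi,\xi'$ of $\xi^1$,
$$\lim_{T\to\infty}\epsilon_{\rm gen}=\tfrac12\,\mathbb E\big[\Psi(\xi,\xi')-\Psi(\xi,\xi)\big].$$

**The size of the error.** We have $X(0)=0$. The variational equation at $\xi=0$ is $\dot J=\nu J-v$ with $J(0)=0$, so $\nabla X(0)=-v(e^{\nu R}-1)/\nu$. Expand $\Psi$ to second order at the origin. All terms cancel in expectation except the mixed one, which gives
$$\lim_{T\to\infty}\epsilon_{\rm gen}=-\frac{\langle\nabla X(0),v\rangle}{2n}+\mathcal O_R(n^{-3/2})=\frac{\|v\|^2(e^{\nu R}-1)}{2\nu n}+\mathcal O_R(n^{-3/2}).$$

On the other hand, $B_1=(6G+G^2\rho)R/n$. Also $\sum_t\eta_t^2\to0$ and $F(0)\le\max_{[-3,-1]}\psi$. Hence
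$$\lim_{T\to\infty}(B_1+B_2)\le\frac{K(R+1)}n$$
for an absolute constant $K$. Choosing $R$, then $n$, then $T$ sufficiently large makes $\epsilon_{\rm gen}/(B_1+B_2)$ arbitrarily large. ∎
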